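# Optimal Memory–Regret Exponents for Online Learning with Smooth Non-Convex Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning over a continuous action space usually stores one statistic for each cell of a discretization. Recent work shows that this storage is unnecessary for stochastic Lipschitz bandits. We study the memory needed when an oblivious adversary chooses non-convex $\beta$-Hölder rewards on $[0,1]^d$ and the learner may evaluate each reward function at additional arms free of charge. For fixed $d,\beta,\eta>0$ and every $S\ge\operatorname{polylog}T$, we give an algorithm that keeps $S$ bits between rounds, makes at most $S$ evaluations per round, and has regret
$$O\big(T^{\eta}\,(\sqrt T+T(ST)^{-\beta/d})\big).$$
A lower bound matches this up to the factor $T^\eta$, even with full information. Thus polylogarithmic memory gives regret $T^{1/2+\eta}$ for every $\eta>0$ if and only if $\beta\ge d/2$. Our main tool is a small-memory learner that changes its arms while holding their low-order moments fixed. We do not bound running time.

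## 1 Introduction

In many sequential decision problems the arms are points of a large space, and nearby arms earn similar rewards. The standard algorithms divide the space into cubes and keep a record for each cube. The number of records grows polynomially with the horizon $T$.

Anonymous (2024) proposed to avoid this cost in stochastic Lipschitz bandits by arranging the cubes in a tree, reading them as a stream, and comparing each with one stored arm. Zhu & Huang (2025) proved that $O(\log T)$ bits suffice for near-optimal regret in that problem. There, each round supplies one noisy number, so feedback limits the learner well before memory does.

The broader question is how much memory the structure of an action space can save. To isolate it, we remove the feedback bottleneck and allow adversarial rewards of any smoothness. With unlimited memory, the regret is then $\widetilde O(\sqrt T)$ in every fixed dimension. Any polynomial excess is caused by memory alone.

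**Table 1:** Adversarial $\beta$-Hölder rewards on $[0,1]^d$, with logarithmic factors omitted and $\bar\beta=\min\{\beta,2\}$. The first two rows are direct applications of known methods.

| Method | Regret with $S$ bits | Memory for regret near $\sqrt T$ |
|---|---|---|
| Hedge on a stored piecewise polynomial | $\sqrt T+TS^{-\beta/d}$ | $T^{d/(2\beta)}$ |
| Peng & Rubinstein (2023) on a grid | $\sqrt T+T(ST)^{-\bar\beta/(d+2\bar\beta)}$ | $T^{d/(2\bar\beta)}$ |
| MBMM (Theorem 3) | $T^\eta(\sqrt T+T(ST)^{-\beta/d})$ | $T^{\max\{0,\,d/(2\beta)-1\}}$ |
| Lower bound (Theorem 4) | $\sqrt T+T(ST)^{-\beta/d}$ | $T^{\max\{0,\,d/(2\beta)-1\}}$ |

The main challenge appears when $\beta>1$. On a cube of side $h$, the reward is a polynomial plus a remainder of size $h^\beta$. An optimal algorithm must scan the cube at the speed permitted by this remainder. However, the polynomial makes two arms differ by about $h$, which is far larger. The learner cannot just subtract the polynomial, because it is part of the reward. A learner with little memory switches arms often, and even an oblivious adversary can correlate the polynomial with the expected direction of those switches.

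### 1.1 Our Contributions

We determine the memory–regret exponent for every fixed dimension and smoothness, against an oblivious adversary and with free evaluations. With $S=T^\kappa$ bits, $\kappa>0$, the minimax regret is
$$T^{\max\{1/2,\ 1-\beta(1+\kappa)/d\}+o(1)}.$$
For example, take rewards with Lipschitz gradients in four dimensions. Polylogarithmic memory gives regret $T^{1/2+\eta}$, whereas both baselines in Table 1 need about $T$ bits to reach $\sqrt T$.

Our algorithm, Memory Bounded Moment Matching (MBMM), combines three reductions.

- **Merging** competes with $n$ learners while running only polylogarithmically many of them.
- **Pinning** holds a constant number of moments of the played distribution fixed in every round. The polynomial part of the reward then no longer depends on the learner's switches.
- **Releasing** searches for good values of these moments. Negative regret pays for all but polylogarithmically many changes of target.

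The construction applies to any reward class with constant-dimensional local approximations on a hierarchy of constant depth (Theorem 2). As a special case, suppose the bounded rewards of $n\le\operatorname{poly}(T)$ experts always lie within $r$ of a known space of constant dimension. We obtain regret $\widetilde O((1+r\sqrt n)\sqrt T)$ in polylogarithmic memory, compared with $\widetilde O(\sqrt{nT})$ for unstructured experts.

### 1.2 Related Work

**Lipschitz and smooth rewards.** Kleinberg et al. (2019) study bandits and experts in metric spaces, and Liu et al. (2021) study Hölder bandits. Maillard & Munos (2010) obtain $\widetilde O(\sqrt T)$ regret for adversarial Lipschitz rewards with full information. Hierarchies of learners appear in algorithmic chaining (Cesa-Bianchi et al., 2017). Eldowa et al. (2026) show that two evaluations per round give regret $\widetilde O(\sqrt T)$ for Lipschitz losses when $d\le2$. These works do not restrict memory.

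**Memory-efficient learning.** For stochastic Lipschitz bandits, see Anonymous (2024), Zhu & Huang (2025), and Lyu & Huang (2026). For $n$ unstructured experts and $S\le n$ bits, Shamir (2014) and Srinivas et al. (2022) prove lower bounds of order $\min\{T,\sqrt{nT/S}\}$. Following Peng & Zhang (2023), Peng & Rubinstein (2023) match this up to logarithms against oblivious adversaries. Theirs is the closest earlier upper bound. Braverman et al. (2026) obtain regret $\widetilde O(\sqrt{nT})$ in polylogarithmic memory with two queries per round, and Xing et al. (2026) do so with bandit feedback.

**Sources of our techniques.** Sampling a small pool, with eviction decisions that depend on age in only one direction, comes from Peng & Zhang (2023) and Peng & Rubinstein (2023). Stacking weak learners is a form of online boosting (Beygelzimer et al., 2015). Releasing builds on zeroth-order cutting planes (Nemirovski & Yudin, 1983) and on restarts financed by negative regret (Hazan & Li, 2016; Bubeck et al., 2017). Pinning uses the normalization of Charnes & Cooper (1962). Our lower bound is Shamir's argument applied to smooth bumps.

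## 2 Problem Setup and Preliminaries

**Notations.** For a vector $u$, $|u|$ is its sup norm. We write $z_+=\max\{z,0\}$. For a finitely supported measure $\mu$, we write $f(\mu)=\sum_x\mu(x)f(x)$. We assume $T\ge2$.

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$ and $m=\lceil\beta\rceil-1$. The class $\mathcal H^\beta$ consists of the functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,m$ are bounded by $1$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $1$.

The adversary fixes $f_1,\dots,f_T\in\mathcal H^\beta$ in advance. In round $t$, the algorithm draws an arm $x_t$ and names a set of *probes*. It earns $f_t(x_t)$ and then observes $f_t$ at the probes, which incur no regret. Its regret is
$$\mathbb R(T)=\max_{x\in\mathcal X}\sum_{t\le T}f_t(x)-\mathbb E\sum_{t\le T}f_t(x_t).$$

The algorithm keeps a state of $S$ bits between rounds. Its decisions depend only on this state and fresh randomness. The next state may also depend on the current observations. Computation within a round is unrestricted. Our lower bound additionally allows the algorithm to see all of $f_t$, the round number, and an unlimited random seed.

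### 2.2 Small Learners

Our subroutines work on finite sets of *atoms*, each of size at most a fixed power of $T$. A quantity is *small*, or $\widetilde O(1)$, if it is at most $C\log^CT$, where $C$ depends only on parameters declared constant.

A learner's state determines a distribution $\mu_t$, called its *play*, and a probe set containing the support of $\mu_t$. The learner is small if its number of state bits and its number of probes are small. It has *rate* $Q$ against a set of comparators if, for every fixed admissible reward sequence, with high probability,
$$\sum_{\tau\le t}\big(f_\tau(\nu)-f_\tau(\mu_\tau)\big)\le Q\sqrt t\qquad\text{for all $t\le T$ and all comparators }\nu .$$
By default, the comparators are all distributions on the atoms. "With high probability" means that, for any constant $c$ chosen in advance, the construction can be tuned to fail with probability at most $T^{-c}$.

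We compose reductions a constant number of times. Each keeps a small number of learners alive and launches $\widetilde O(T)$ in total, so smallness and high probability are preserved.

All learners use independent coins. When one learner reads the plays of others, the dependence is acyclic. Its input is therefore a fixed sequence once we condition on the past at its launch and on the coins of the learners it depends on. A learner that is stopped early is analyzed as though it and those learners had continued to round $T$.

We use the standard guarantee for Hedge (Cesa-Bianchi & Lugosi, 2006, Chapter 2). Given $N$ policies with rewards in $[-B,B]$, it plays convex combinations whose regret to each policy is $O(B\sqrt{t\log 2N})$ for all $t$, deterministically. Rounding rewards to multiples of $B/T$ preserves this bound and requires $O(N\log T)$ bits.

## 3 Warm Up: Merging Learners

**Algorithm overview.** We are given $n$ learners and cannot run them all. A *scout* tries to improve on a base policy. It occasionally launches a fresh copy of a random learner and records that copy's advantage over the base as a *credit*. It keeps at most one copy at each dyadic level of credit.

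A fresh copy may lose $Q\sqrt t$ while it learns, which could make the scout discard it. We add Gaussian noise to the credit, so that this loss changes the relevant survival probability by only a constant factor, up to a negligible error.

Let rewards lie in $[-B,B]$, rescaled so that $Q+2B=1$. For a large constant $C$, set
$$\Lambda=C\ln T,\quad \sigma=2\Lambda,\quad J=\lceil2+\sigma\sqrt{2\Lambda}\rceil,\quad H=\lfloor\log_2(T+1)\rfloor+1,\quad w_l=\frac{H-l}{H^2}.$$
A *candidate* is a running copy together with its credit. Its *level* is $\lfloor\log_2(c_{\max}/J)\rfloor$, where $c_{\max}$ is its largest credit so far. Let $[\cdot]$ denote rounding toward zero to a multiple of $1/T$.

> **Algorithm 1: SCOUT**
>
> **Input:** learners $\mathcal A_1,\dots,\mathcal A_n$ and base plays $\pi_t$.
>
> For $t=0,1,\dots,T$, skipping steps 1 and 2 when $t=0$:
>
> 1. Give weight $w_l$ to the play of the candidate at level $l$, if there is one. Give the remaining weight to $\pi_t$.
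> 2. For each candidate with play $\mu$, add $[f_t(\mu)-f_t(\pi_t)]+[\sigma g]$ to its credit, where $g$ is a fresh standard Gaussian clipped at $\pm\sqrt{2\Lambda}$. Update its learner.
> 3. With probability $\min\{1,\sqrt{n/(t+1)}\}$, launch a uniformly chosen $\mathcal A_i$ with credit $J$.
> 4. Simultaneously delete every candidate whose credit is negative or whose level is at most that of a younger candidate.

**Theoretical result.** We stack $\lceil8H^2\ln T\rceil$ scouts. The first uses a fixed atom as its base, and each later scout uses its predecessor's play.

**Theorem 1.** *Let $Y=Y_1\cup\dots\cup Y_n$, with rewards in $[-B,B]$. Suppose each $Y_i$ has a small learner of rate $Q$ for the restrictions of the admissible rewards. Then $Y$ has a small learner of rate $\widetilde O(\sqrt n\,(Q+B))$.*

Every promotion to a new level secures some profit for the scout. If promotions are rare, a copy of the best learner survives and collects a large credit. In either case the scout removes a fraction $1/(8H^2)$ of the base policy's regret, up to an additive error. The proof is in Appendix A.

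## 4 Moment Matching Algorithm

**Algorithm overview.** Theorem 1 multiplies the entire reward range $B$ by $\sqrt n$. MBMM instead multiplies only the local approximation error by $\sqrt n$. It works on the following structure.

A *hierarchy* on $Y$ consists of nested partitions of depths $0,\dots,k$, running from $\{Y\}$ to singletons. Each piece of depth $j$ has at most $n_j$ children. Each piece $C$ carries a linear space $\mathcal P_C$ of functions on $C$, of dimension at most $p$. This space contains the constants and the restrictions of its parent's space.

Given radii $r_0,\dots,r_{k-1}$, let $\mathcal F_C$ be the set of functions on $C$ that lie within $r_j$ of $\mathcal P_{C'}$, in sup norm, on every piece $C'\subseteq C$ of depth $j<k$. Note that $\mathcal F_C+\mathcal P_C=\mathcal F_C$.

**Release strategy.** We first show how to use learners whose moments are fixed. Let $\mathcal W$ be a polytope of strategies, with rewards linear in the strategy. An affine *label* map sends $\mathcal W$ onto $U\subset\mathbb R^q$, where $q$ is constant.

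A *labelled learner* has a label $v\in U$ and a list of *helpers*. The helpers are labelled learners launched in the same round, whose plays it can read. Its comparators are the convex combinations
$$\alpha_0w+\sum_j\alpha_j\,(\text{play of helper }j),\qquad w\in\mathcal W,$$
whose average label is $v$. Here $w$ and the weights do not change with time. Its own plays need not lie exactly in $\mathcal W$.

**Proposition 1.** *Suppose that, for every label and every small list of helpers nested to depth $O(\log T)$, there is a small labelled learner of rate $Q$. Suppose the rewards of these plays and of $\mathcal W$ lie in $[-B,B]$. Then there is a small learner of rate $\widetilde O(Q+B)$ against all of $\mathcal W$. Each of its plays is a convex combination of plays of such labelled learners.*

The case $q=0$ is immediate. Otherwise, passing to the affine hull, we may assume that $U$ has interior. For a horizon $L\le T$, set
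$$E=1+\lceil(6q^{3/2})^q\,q\ln(4T)\rceil,\quad \rho=\lceil768q^{3/2}E\rceil,\quad G=\lceil\log_2T\rceil+1,\quad D=\rho R,$$
where $R=\widetilde O((Q+B)\sqrt L)$ is specified in Appendix B. The *deficit* of a policy over a period is the algorithm's reward minus the policy's reward.

> **Algorithm 2: RELEASE**
>
> 1. Begin a *cycle* with the penalty function $\Phi\equiv0$ on $U$.
> 2. Begin an *epoch*. Put $K=\{u\in U:\Phi(u)\le1\}$. By John's theorem, choose affine coordinates with $[-3,3]^q\subseteq K\subseteq[-3q^{3/2},3q^{3/2}]^q$. Let
> $$\mathcal N=\{v\in U:|v|\le\rho+1,\ (\rho+1)v\in\mathbb Z^q\}.$$
> 3. For each layer $l=0,\dots,G$ and each $v\in\mathcal N$, launch a learner with label $v$. Its helpers are the learners of layer $l-1$, with none for $l=0$. Play a fresh Hedge over all these learners.
> 4. Maintain their deficits $\delta_l(v)$ in this epoch, rounding increments toward zero to multiples of $B/T$. Let $h_l$ be the lower convex envelope of $\delta_l$, and let $D_l=\max_{|u|\le1}h_l(u)$. End the epoch once $D_l>D$ for all $l<G$.
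> 5. Choose $l\le G-2$ with $D_{l+1}>D_l/2$. Let $a$ be an affine function supporting $h_{l+1}$ at a maximizer in $[-1,1]^q$. Put $M=\max_{|u|\le2}a(u)$ and add $(a/M)_+$ to $\Phi$.
> 6. If $\min_U\Phi>1/2$, or the cycle has completed $E$ epochs, go to step 1. Otherwise go to step 2.

Each epoch yields a lower bound on the deficits of all fixed strategies, and $\Phi$ accumulates these bounds. When the penalty is large everywhere, the cycle has no regret and can be forgotten. The required helper lists have size depending only on $q$ and $T$.

**Pinning strategy.** We remove moment constraints one at a time by dividing by a moment function. The induction therefore needs to allow such divisions.

A *view* of a piece $C$ is a pair $(C',\psi)$, where $C'\subseteq C$, $\psi\in\mathcal P_C$, and $\psi\ge1$ on $C'$. Its function space and reward class are $\mathcal P_C/\psi$ and $\mathcal F_C/\psi$, restricted to $C'$. We say that $C$ has *cost* $Q$ if, for every view and every $B$, there is a small learner on $C'$ of rate $\widetilde O(Q+B)$ for rewards in $\mathcal F_C/\psi$ that are bounded by $B$ on $C'$.

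**Proposition 2.** *Suppose $C$ has at most $n$ children, each of cost $Q$. Fix a view $(C',\psi)$, a small set $Z$ of extra atoms, and constants $s,c$. Let $\varphi:C'\cup Z\to[-1,1]^s$ have coordinates that belong to $\mathcal P_C/\psi$ on $C'$, and let $u\in\operatorname{conv}\varphi(C'\cup Z)$.*

*For rewards bounded by $B$ whose restrictions to $C'$ belong to $\mathcal F_C/\psi$, there is a small learner on $C'\cup Z$ such that:*

1. *every play satisfies $|\varphi(\mu_t)-u|\le T^{-c}$;*
2. *its rate is $\widetilde O(\sqrt n\,(Q+B))$ against all distributions $\nu$ with $\varphi(\nu)=u$.*

The construction, given in Appendix C, groups atoms by the sign and dyadic size of one centered moment. Within a group, division by that moment turns its constraint into a constraint on total mass. Releasing allocates the moments among the groups, and boosting restores the original normalization.

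**Theoretical result.** At each piece, MBMM subtracts a local approximation, runs pinned learners on the remainder, and applies RELEASE to the full reward.

**Theorem 2.** *Consider a hierarchy with constant $k$ and $p$, and with $|Y|\le\operatorname{poly}(T)$. For oblivious reward sequences in $\mathcal F_Y$ bounded by $B$, there is a small learner of rate*
$$\widetilde O\Big(B+\sum_{j<k}r_j\sqrt{n_0n_1\cdots n_j}\Big).$$

Taking cubes as pieces and polynomials as local spaces gives our main result.

**Theorem 3.** *For every $d\ge1$ and $\beta,\eta>0$ there is a constant $C$ with the following property. Whenever $S\ge C\log^CT$, there is an algorithm with at most $S$ bits of state and at most $S$ probes per round such that, on every oblivious sequence in $\mathcal H^\beta$,*
$$\mathbb R(T)\le C\,T^\eta\big(\sqrt T+T(ST)^{-\beta/d}\big).$$

Both proofs are in Appendix D.

## 5 Lower Bound

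**Theorem 4.** *For every $d\ge1$ and $\beta>0$ there is $c>0$ such that every algorithm with $S\ge1$ bits of state, even with full information, has*
$$\mathbb R(T)\ge c\big(\sqrt T+T(ST)^{-\beta/d}\big)$$
*on some oblivious sequence in $\mathcal H^\beta$.*

The algorithm's states contain at most $ST$ bits in total. This is too little to locate one biased bump among $4ST$ random bumps. Appendix E gives the details.

Letting $\eta$ tend to zero in Theorem 3 and comparing with Theorem 4 gives the exponent in Section 1.1. For polylogarithmic $S$, the same comparison gives the threshold $\beta\ge d/2$.

## 6 Conclusion and Discussion

We have determined the memory–regret exponent for Hölder rewards against an oblivious adversary with free probes. Describing one reward function to accuracy $\delta$ takes about $\delta^{-d/\beta}$ bits. Up to $T^{o(1)}$ factors, average regret $\delta\ge T^{-1/2}$ is attainable exactly when the product $ST$ reaches this description length.

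The result has several limitations. The power of $\log T$ grows rapidly with $d$, $\beta$ and $1/\eta$, and we make no claim of practical efficiency. We do not know whether the factor $T^\eta$ can be made polylogarithmic. Our proofs do not cover adaptive adversaries or probes that incur regret. Sobolev balls, whose roughness can move between cells over time, would be a natural next class.

## A Proof of Theorem 1

Here and in Appendices B and C, the case $B=0$ is trivial. Rescale so that $Q+2B=1$.

Credits change by at most $J$ per round. Levels therefore rise by at most one per round and remain below $H$. Surviving candidates have distinct levels, and $\sum_lw_l\le1$. Hence the scout is well defined and small.

Fix the base plays, an atom $x\in Y_i$, and a time $L$. Write
$$F(t)=\sum_{\tau\le t}\big(f_\tau(x)-f_\tau(\pi_\tau)\big),\qquad A=F(L).$$
Let $\Gamma$ be the scout's reward minus the base reward through round $L$. We prove that, with high probability,
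$$\Gamma\ge\frac{A}{8H^2}-\widetilde O(\sqrt{nL}).\tag{1}$$

An *entry* $(t,l)$ occurs when a candidate first has level $l$ at time $t$, before deletions. Launches count as entries at level $0$. Let $V$ be the sum of $2^lJ$ over all entries with $t\le L$.

**Entries give profit.** Consider a candidate whose last level up to time $L$ is $l^*$. Let $c_l\ge2^lJ$ be its credit on entering level $l$, and let $c_{\rm end}\ge-J$ be its last credit. Summation by parts shows that its increments, weighted by the weights used in step 1, add up to
$$w_{l^*}c_{\rm end}-w_0J+\sum_{l=1}^{l^*}(w_{l-1}-w_l)c_l\ \ge\ H^{-2}\sum_{l=0}^{l^*}2^lJ-3J .$$
The number of launches is $\widetilde O(\sqrt{nL})$ with high probability. The weighted noise terms form a martingale with increments bounded by $J$, because clipping and rounding are symmetric. Rounding the reward differences contributes at most $1$. Azuma's inequality gives
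$$\Gamma\ge V/H^2-\widetilde O(\sqrt{nL}).\tag{2}$$

If $A<100J\Lambda\sqrt{nL}$, then (1) follows from (2). Assume the opposite. Since $A\le L$, we have $n\le L$. It remains to show that $V\ge A/8$ with high probability.

**A sufficient condition for survival.** Attach to each launch time $s$ its launch coin, its index, its unclipped Gaussians $(g_{s,t})_{t>s}$, and its learner's coins. Let $\mathcal G_s$ be generated by the variables attached to times after $s$. A candidate's fate depends only on itself and younger candidates. The entries of candidates launched after $s$ are therefore $\mathcal G_s$-measurable.

Let $b_s(t)$ be the sum of $2^{l+1}J$ over their entries $(t,l)$ at time $t$, plus $A/4$ if $t=L$. Define $b(t)$ in the same way using all candidates. Then
$$0\le b_s\le b,\qquad \sum_{t=1}^Lb(t)\le2V+A/4.$$

For $0\le s<L$, let $I_s$ be the event that $\mathcal A_i$ is launched at time $s$ and
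$$F(t)-F(s)+\sigma\sum_{\tau=s+1}^tg_{s,\tau}\ge b_s(t)+\sqrt{t-s}\qquad(s<t\le L).\tag{3}$$
With high probability, no Gaussian is clipped and every launched copy meets its regret bound. Rounding changes a credit by at most $2\le J$ in total. On this event, $I_s$ implies that the candidate's credit is at least $b_s(t)$ whenever it is present at time $t$.

Its credit is thus never negative. Whenever a younger candidate enters level $l$, its own level is at least $l+1$. It survives through time $L$ with credit at least $A/4$, which implies $V\ge A/8$.

**Many launch times are favorable.** Let $p_s$ be the probability, given $\mathcal G_s$, that (3) holds without the term $\sqrt{t-s}$. Freeze an outcome with $V<A/8$. For new independent standard Gaussians $g'_\tau$, define
$$\Psi(t)=F(t)+\sum_{\tau=1}^t\big(\sigma g'_\tau-b(\tau)\big).$$
With probability at least $1/4$, we have $\sum_{\tau\le L}g'_\tau\ge0$ and every $g'_\tau\le\sqrt{2\Lambda}$. Then $\Psi(L)\ge A/2$, and all increments of $\Psi$ are at most $J$.

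The function $s\mapsto\min_{s\le t\le L}\Psi(t)$ rises from at most $0$ to $\Psi(L)$ in steps of at most $J$. It rises between $s$ and $s+1$ only if $\Psi(t)\ge\Psi(s)$ for all $s<t\le L$. There are consequently at least $A/(2J)$ such times. Each satisfies the inequalities defining $p_s$, with $g'$ as the noise. Averaging over $g'$ gives
$$\sum_{s<L}p_s\ge A/(8J)\qquad\text{whenever }V<A/8.\tag{4}$$

**The noise hides the initial loss.** Put $v_j=(\sqrt j-\sqrt{j-1})/\sigma$ for $1\le j\le L-s$. Then
$$\|v\|_2^2\le(1+\ln T)/\sigma^2\le1/(4\Lambda).$$
For a standard Gaussian vector $g$ and any measurable set $\mathcal E$, the Cameron–Martin formula gives
$$\mathbb P(g-v\in\mathcal E)=\mathbb E\big[\mathbf 1_{\mathcal E}(g)\,e^{-\langle v,g\rangle-\|v\|_2^2/2}\big]\ge e^{-2}\big(\mathbb P(g\in\mathcal E)-e^{-2\Lambda}\big),$$
since $\mathbb P(\langle v,g\rangle>1)\le e^{-2\Lambda}$. The partial sums of $\sigma v$ are exactly the square-root terms in (3). Therefore
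$$q_s:=\mathbb P(I_s\mid\mathcal G_s)\ge\frac{e^{-2}(p_s-e^{-2\Lambda})}{\sqrt{nL}}.$$
By (4), $V<A/8$ implies $\sum_sq_s\ge\Lambda$.

Integrating out the variables attached to $s=0,1,\dots$ in turn, and using $(1-q)e^q\le1$, gives
$$\mathbb E\prod_{s<L}(1-\mathbf 1_{I_s})e^{q_s}\le1.$$
Hence the probability that $V<A/8$ and no $I_s$ occurs is at most $e^{-\Lambda}$. Together with the survival argument, this proves (1).

**Stacking.** Take a union bound over $x$, $L$ and the scouts. By (1), each scout changes the regret $A$ into at most $(1-1/(8H^2))A+\widetilde O(\sqrt{nL})$. The initial regret is at most $T$. After $\lceil8H^2\ln T\rceil$ scouts, it is $\widetilde O(\sqrt{nL})$. Undoing the rescaling completes the proof. ∎

## B Proof of Proposition 1

It suffices to prove regret at most $D/4$ at every time up to $L$. Restarting with $L=1,2,4,\dots$ then gives the stated rate.

The net has at most $(2(\rho+1)^2+1)^q$ points, which is small. We can therefore choose $R=\widetilde O((Q+B)\sqrt L)$, with $R\ge2B$, large enough to cover the regret of Hedge, the regret of each labelled learner, and all rounding errors.

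**The algorithm is well defined and small.** The penalty is continuous, convex and nonnegative. At the start of an epoch, $\min_U\Phi\le1/2$, so $K$ has interior. Also $D_0\le2BT\le DT$. If step 5 had no valid choice, we would have $D_{G-1}\le D$, contrary to step 4. A supporting function exists because $\operatorname{conv}\mathcal N\supseteq[-3,3]^q$.

Make all choices by fixed rules. Then $\Phi$ and the coordinates are determined by the stored deficits of at most $E$ epochs. The state is therefore small.

**A deficit inequality.** Fix $w\in\mathcal W$ with label $u$, and let $y$ be its deficit in the current epoch. With high probability, the following hold throughout all epochs, for all $w$:
$$\delta_l(v)\ge-R,\qquad \delta_{l+1}(v)\le\alpha_0y+\sum_j\alpha_j\delta_l(v_j)+R.\tag{5}$$
The second inequality applies whenever $v=\alpha_0u+\sum_j\alpha_jv_j$ is a convex combination with $v,v_j\in\mathcal N$. We work on this event.

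Put $\gamma=(1+|u|)/\rho$. The cube
$$\{(u+\gamma z)/(1+\gamma):|z|\le1\}$$
lies in $U$, has radius at least $1/(\rho+1)$, and has norm at most $\rho+1$ throughout. It contains a net point $v=(u+\gamma z)/(1+\gamma)$.

Let $a$ be any affine function with $a\le\delta_{l+1}$ on $\mathcal N$. Represent $z$ by a convex combination attaining $h_l(z)\le D_l$. By (5),
$$a(v)\le\frac{y+\gamma D_l}{1+\gamma}+R.$$
Since $(1+\gamma)R\le2\gamma D$, this gives
$$y\ge a(u)+\gamma\big(a(z)-D_l\big)-2\gamma D.\tag{6}$$

**During an epoch.** Some $l<G$ has $D_l\le D$. Taking $a\equiv-R$ in (6) gives $y\ge-5\gamma D$. One further round changes $y$ by at most $2B\le\gamma D$. Thus, even in the last round of the epoch,
$$y\ge-6\gamma D.\tag{7}$$

**At the end of an epoch.** Use $l,a,M$ from step 5. Since $\max_{|z|\le1}a(z)=D_{l+1}$, we have $M=D_{l+1}+\|\nabla a\|_1$. It follows that
$$M>D,\qquad D_l\le2M,\qquad a(z)\ge-2M\quad(|z|\le1).$$
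Now (6) gives $y\ge a(u)-6\gamma M$. Average this inequality with (7), using weights $D/M$ and $1-D/M$. Taking the better of the result and (7), we get
$$y\ge D\big((a(u)/M)_+-12\gamma\big).\tag{8}$$

**Summing over a cycle.** At the start of an epoch, choose $u^\circ$ with $\Phi(u^\circ)\le1/2$. By convexity,
$$u^\circ+\frac{u-u^\circ}{2(1+\Phi(u))}\in K.$$
The outer bound on $K$ gives $1+|u|\le16q^{3/2}(1+\Phi(u))$. Hence $12\gamma\le(1+\Phi(u))/(4E)$.

The penalty only increases during a cycle, and a cycle has at most $E$ epochs. Sum (8) over its completed epochs and use (7) for an unfinished one. With the current penalty $\Phi$, the deficit of $w$ over the cycle is at least
$$D\Phi(u)-\frac D4\big(1+\Phi(u)\big)=\frac D4\big(3\Phi(u)-1\big).\tag{9}$$

**Every completed cycle has $\min_U\Phi>1/2$.** Deficits are at most $2BT\le DT$, so (9) implies $\Phi\le2T$ on $U$. Suppose $\Phi(u^\circ)\le1/2$ after $E$ epochs. Then $\{\Phi\le1\}$ contains $u^\circ+(U-u^\circ)/(4T)$. Its volume is at least $(4T)^{-q}\operatorname{vol}U$.

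None of the functions $a$ in this cycle was constant, since that would add $1$ to $\Phi$ everywhere. In each epoch, $a/M>1$ on half of the cube of radius $1$ centered at a maximizer of $a$ in $[-2,2]^q$. This half-cube lies in $K$, has volume at least $1$, and is removed by the update.

Each epoch thus multiplies the volume by at most $1-(6q^{3/2})^{-q}$. Volume ratios are affine invariant, so this contradicts the choice of $E$.

By (9), completed cycles have nonpositive regret against every $w$, and an unfinished cycle has regret at most $D/4$. ∎

## C Proof of Proposition 2

We use induction on $s$, simultaneously for all views, extra atoms and tolerances. For $s=0$, apply Theorem 1 to the nonempty intersections of $C'$ with the children of $C$, together with the singletons of $Z$. Each intersection, with the restriction of $\psi$, is a view of a child. The resulting rate is $\widetilde O(\sqrt{n+|Z|}\,(Q+B))$, as required.

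Let $s\ge1$. Put $\chi=(\varphi-u)/2=(\chi',\chi_s)$. Let $\zeta=2^{-I}$, where $I=O(\log T)$ will be chosen large enough.

**Classes.** Partition the atoms into the following classes, each with a function $\omega$ and a number $\theta$:

- For $1\le j\le I$ and each sign, the class $\{\pm\chi_s\in(2^{-j},2^{1-j}]\}$ has $\omega=\pm2^j\chi_s$ and $\theta=\pm2^{-j}$.
- The class $\{|\chi_s|\le\zeta\}$ has $\omega=1$ and $\theta=0$.

On every class,
$$1\le\omega\le2,\qquad|\chi_s-\theta\omega|\le\zeta.\tag{10}$$
On $C'$, the function $\omega$ belongs to $\mathcal P_C/\psi$. The intersection of the class with $C'$ is therefore a view of $C$ with denominator $\psi\omega$.

Fix base plays $\pi_t$, and let $g_t=f_t-f_t(\pi_t)$. Constants belong to $\mathcal P_C/\psi$, so $g_t\in\mathcal F_C/\psi$ on $C'$. The induction hypothesis applies to each class with rewards $g_t/\omega$, bounded by $2B$, and with the $s-1$ features $\chi'/\omega$.

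**Strategies and labels.** Fix a tuple $(C_0,\dots,C_s)$ of nonempty classes, with repetitions allowed. A strategy is a tuple of nonnegative measures $\lambda_i$ on $C_i$. It represents the measure $w=\sum_i\lambda_i/\omega_i$ and earns $g_t(w)$.

Its label consists of the masses $m_i$ of the $\lambda_i$ and the vectors $v_i=(\chi'/\omega_i)(\lambda_i)$. The label dimension is the constant $s(s+1)$. Let $\mathcal W$ be the polytope defined by
$$\sum_im_i\le2,\qquad\sum_iv_i=0,\qquad\Big|\sum_i\theta_im_i\Big|\le\zeta.\tag{11}$$

Every vertex $\nu$ of the polytope of distributions with $\chi(\nu)=0$ has at most $s+1$ atoms $x_i$. Choose classes containing them, set $\lambda_i=\nu(x_i)\omega_i(x_i)\delta_{x_i}$, and pad with zero measures. By (10), this strategy belongs to the corresponding $\mathcal W$. It represents $\nu$.

**Labelled learners.** Fix a label $(m_i,v_i)_i$ and a list of helpers. For each $i$ with $m_i>0$, enlarge $C_i$ by one atom for each helper $h$ with $m_i^h>0$. This atom has feature $v_i^h/m_i^h$. Its reward is the value of $g_t/\omega_i$ on the helper's $i$-th measure, divided by $m_i^h$.

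On the enlarged set, run the inductive learner with target $v_i/m_i$ and tolerance $\zeta$. In its play, replace each helper atom by that helper's normalized $i$-th measure. Multiply the result by $m_i$ to obtain $\lambda_i$. When $m_i=0$, use $\lambda_i=0$.

Consider a fixed convex combination of a strategy and the helpers whose average label is $(m_i,v_i)_i$. If $m_i=0$, its $i$-th part vanishes. Otherwise, that part is $m_i$ times a fixed distribution on the enlarged set with feature mean exactly $v_i/m_i$. Summing the inductive guarantees shows that the labelled learner has rate $\widetilde O(\sqrt n\,(Q+B))$.

Its masses are exactly $m_i$. Its normalized moment errors grow by at most $\zeta$ per layer of helpers. By (10) and (11), the represented measure always satisfies
$$\operatorname{mass}(w)\le2,\qquad|\chi(w)|=O(\zeta\log T).\tag{12}$$
Its reward is bounded by $4B$.

Apply Proposition 1 to each of the $O(\log^{s+1}T)$ tuples, and combine the results with Hedge. Convex combinations preserve (12). We obtain measures $w_t$ satisfying (12) such that, with high probability,
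$$\sum_{\tau\le t}g_\tau(w_\tau)\ge\sum_{\tau\le t}g_\tau(\nu)-Q'\sqrt t,\qquad Q'=\widetilde O(\sqrt n\,(Q+B)).\tag{13}$$
This holds for all $t$ and all vertices $\nu$, and hence for every distribution with $\varphi(\nu)=u$.

**Boosting.** Define the distribution
$$\pi'_t=\tfrac12w_t+\big(1-\tfrac12\operatorname{mass}(w_t)\big)\pi_t .$$
Then $f_t(\pi'_t)=f_t(\pi_t)+g_t(w_t)/2$. By (13), the regret of $\pi'$ against $\nu$ is at most half that of $\pi$, plus $Q'\sqrt t/2$. By (12), the moment error increases by $O(\zeta\log T)$.

Start from a fixed vertex with $\chi=0$, and stack $\lceil\log_2T\rceil$ independent copies of this construction. The final regret is at most $2B+Q'\sqrt t$. The moment error is $O(\zeta\log^2T)$, which is at most $T^{-c}$ for a suitable $I=O(\log T)$. Only a small number of small learners run at once. ∎

## D Proofs of Theorems 2 and 3

We first record an interpolation fact. Let $\mathcal P$ be a space of dimension $p'\le p$ on a finite set. Choose points $x_1,\dots,x_{p'}$ maximizing the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the corresponding Lagrange basis satisfies $|\varphi_i|\le1$. If $f$ lies within $r$ of $\mathcal P$, then
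$$\Big|f-\sum_if(x_i)\varphi_i\Big|\le(p+1)r.\tag{14}$$

**Proof of Theorem 2.** Singletons have cost $0$. Suppose every child of a depth-$j$ piece $C$ has cost $Q$. We show that $C$ has cost $\sqrt{n_j}\,(Q+r_j)$.

Fix a view $(C',\psi)$ and rewards $f_t\in\mathcal F_C/\psi$ bounded by $B$. Since $\psi\ge1$, each $f_t$ lies within $r_j$ of $\mathcal P_C/\psi$ on $C'$. Apply (14) to that space and define
$$g_t=f_t-\sum_if_t(x_i)\varphi_i.$$
Then $g_t\in\mathcal F_C/\psi$ and $|g_t|\le(p+1)r_j$. Evaluating $g_t$ requires at most $p$ additional probes.

Let $\mathcal W$ be the distributions on $C'$, labelled by their $\varphi$-moments. For a label $v$, run the learner of Proposition 2 on $g_t$, with target $v$ and tolerance $1/T$. Each helper is an extra atom whose feature is its label and whose reward is $g_t$ of its play. Expand helper atoms into their plays.

At nesting depth $O(\log T)$, every play $\mu$ with label $v$ satisfies
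$$f_t(\mu)=g_t(\mu)+\sum_if_t(x_i)v_i\pm O(B\log T/T).$$
The same identity holds for its comparators, so the middle term cancels in the regret. The labelled learner therefore has rate $\widetilde O(\sqrt{n_j}\,(Q+r_j)+B)$ for $f_t$. Proposition 1 gives this rate against all distributions on $C'$, which proves the claimed cost.

Solving $Q_j=\sqrt{n_j}\,(Q_{j+1}+r_j)$ with $Q_k=0$, and taking the view $(Y,1)$, proves the theorem. ∎

**Proof of Theorem 3.** Fix an integer $k>1/(2\eta)$ and an integer $1\le S_0\le\lceil T^{d/(2\beta)}\rceil$. Set
$$N=\lfloor S_0^{1/d}\rfloor,\qquad b=\lceil T^{1/(kd)}\rceil,\qquad h_j=\frac1{Nb^j}\quad(0\le j\le k).$$
Use the nested partitions into cubes of side $h_j$. The atoms are the centers of the cubes of side $h_kT^{-\lceil1/\beta\rceil}$. Restricting to atoms adds $O(1)$ regret.

Use polynomials of degree at most $\lceil\beta\rceil-1$ as the local spaces. By Taylor's theorem, $f_t$ lies within $O(h_j^\beta)$ of such a polynomial on each cube of side $h_j$.

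On each cube of side $h_k$, replace $f_t$ by its interpolant $\tilde f_t$ from (14). One value of $\tilde f_t$ costs $O(1)$ probes, and $|\tilde f_t-f_t|=O(h_k^\beta)$ on the atoms. The local radii of $\tilde f_t$ are $r_j=O(h_j^\beta)$ for $j<k$, and $r_k=0$.

Apply Theorem 2 inside each of the $N^d\le S_0$ top cubes, with singletons at depth $k+1$. Combine these learners with Hedge, and draw $x_t$ from the resulting distribution. This uses $\widetilde O(S_0)$ bits and probes. Taking the total failure probability to be at most $1/T$ gives
$$\mathbb R(T)\le\widetilde O\Big(\sqrt T\Big(1+b^{d/2}\sum_{j<k}h_j^\beta b^{dj/2}\Big)\Big)+O(Th_k^\beta).$$

The sequence $h_j^\beta b^{dj/2}$ is geometric, so each term is at most $\max\{1,h_k^\beta b^{dk/2}\}$. Moreover,
$$h_k=O\big((S_0T)^{-1/d}\big),\qquad b^{dk/2}=O(\sqrt T),\qquad b^{d/2}=O(T^{1/(2k)}).$$
Therefore
$$\mathbb R(T)\le\widetilde O\Big(T^{1/(2k)}\big(\sqrt T+T(S_0T)^{-\beta/d}\big)\Big).$$

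Choose the largest permitted $S_0$ for which the bits and probes fit within $S$. Either $S_0\ge S/\operatorname{polylog}T$, or $S_0$ has reached its cap and the second term is at most $\sqrt T$. Since $1/(2k)<\eta$, the logarithmic factors are absorbed into $CT^\eta$. ∎

## E Proof of Theorem 4

Let $N=\lceil(4ST)^{1/d}\rceil$, and divide $\mathcal X$ into $n=N^d\ge4ST$ equal cubes. Fix an infinitely differentiable function with compact support in $(0,1)^d$, values in $[0,1]$, and maximum $1$. Let $\phi_i$ be its rescaled copy in cube $i$. For a sufficiently small $c_0=c_0(d,\beta)$,
$$f_t=c_0N^{-\beta}\sum_{i=1}^n\xi_{t,i}\phi_i$$
belongs to $\mathcal H^\beta$ for every choice of signs $\xi_{t,i}$.

Under $P_0$, the signs are independent and uniform. Under $P_i$, they remain independent, but coordinate $i$ has mean $1/2$. Fix the algorithm's seed, and let $M_t$ be its state after round $t$.

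Condition on $M_1,\dots,M_{t-1}$, and put $z_i=\mathbb E_0[\xi_{t,i}\mid M_t]$. The conditional likelihood ratio of $M_t$ under $P_i$ and $P_0$ is $1+z_i/2$. We have $\mathbb E_0z_i=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The conditional divergence from $P_0$ to $P_i$ is therefore at most $\mathbb E_0z_i^2/4$.

Pinsker's inequality and independence of the signs give
$$\sum_i\mathbb E_0z_i^2\le2\sum_iI(\xi_{t,i};M_t)\le2I(\xi_t;M_t)\le2S.$$
By the chain rule, the laws of the state sequence satisfy
$$\frac1n\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{ST}{2n}\le\frac18.$$
Their average total variation distance is thus at most $1/4$.

Let $T_i$ count the plays in the interior of cube $i$. It is determined by the state sequence, so
$$\frac1n\sum_i\mathbb E_iT_i\le\frac Tn+\frac T4\le\frac T2.$$
This remains true after averaging over the seed. Under $P_i$, each play outside that interior loses $c_0N^{-\beta}/2$ in expectation against the peak of $\phi_i$, and no play gains in expectation. Some $P_i$, and hence some fixed sequence, forces regret at least
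$$c_0N^{-\beta}T/4=\Omega\big(T(ST)^{-\beta/d}\big).$$

Finally, take $f_t(x)=\xi_t(x_1-1/2)$, where $x_1$ is the first coordinate of $x$ and the $\xi_t$ are independent uniform signs. Every algorithm has expected reward $0$, while the best arm earns $\frac12\mathbb E|\sum_t\xi_t|=\Omega(\sqrt T)$ in expectation. The larger of the two lower bounds is at least half their sum. ∎
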